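\documentclass[letterpaper,11pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{construction}[definition]{Construction}

\newcommand{\Ex}{\operatorname*{\mathbf{E}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Supp}{\operatorname{Supp}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Val}{\operatorname{Val}}
\newcommand{\Opt}{\operatorname{Opt}}
\newcommand{\Sw}{\operatorname{Sw}}
\newcommand{\Ber}{\operatorname{Ber}}
\newcommand{\Risk}{\operatorname{Risk}}
\newcommand{\Loss}{\operatorname{Loss}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal{S}}

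\title{Optimal $p$-Resetting Attacks for Every Output Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mahloujifar, Diochnos and Mahmoody (ALT'18) studied $p$-resetting attacks, in which an online adversary is allowed, with independent probability $p$ for each training example, to discard the example and have it sampled again. Their main theorem shows that such an adversary can, in polynomial time, raise the expected value of any $[0,1]$-valued function with mean $\mu$ and variance $\nu$ by $\frac{p\nu}{1+p\mu}$, up to an arbitrarily small error.

In this work, we determine the optimal bias of $p$-resetting attacks. We give one polynomial-time attack that is optimal for \emph{every} output distribution: for each distribution $X$ on $[0,1]$ we construct a function of $n$ blocks with output distribution $X$ on which even unbounded attackers exceed our guarantee by only $O(1/n)$. We also solve the problem explicitly when only $\mu$ and $\nu$ are given. For Boolean functions the optimal attacked mean is the number $z$ with $\int_0^1 \frac{zu^p}{1-z+zu^p}\,du=\mu$. For every $\nu>0$ the optimal bias is strictly larger than $\frac{p\nu}{1+p\mu}$, and it lies between $\frac{p\nu}{1+p^2/2}$ and $p\nu$. These results yield optimal universal targeted poisoning attacks in the resetting model.
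\end{abstract}

\tableofcontents

\section{Introduction}

Valiant's malicious noise model \cite{Val85} hands each training example to an adversary with independent probability $p$. Kearns and Li \cite{KL93} showed that this severely limits learning, using adversaries who supply wrong labels. It is natural to ask how much harm remains possible when every example that reaches the learner is a legitimate one.

\paragraph{$p$-tampering and $p$-resetting attacks.}
Building on the work of Austrin et al.\ \cite{ACM14} on tamperable randomness, Mahloujifar and Mahmoody \cite{MM17} studied $p$-tampering adversaries, who must pick their examples from the support of the true distribution. A \emph{$p$-resetting} adversary is weaker still. On her turn she sees the incoming example and either keeps it or asks for a fresh one, which she must then accept. She never composes any data, and she uses only about $pn$ spare examples, at most, to attack a sample of size $n$. The same model was introduced by Bentov, Gabizon and Zuckerman \cite{BGZ16} to describe a miner who withholds blocks from a randomness beacon.

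\paragraph{Biasing bounded functions.}
Attacks that apply to every learner come from the following problem. We are given $S\equiv D^n$ and a function $f$ into $[0,1]$, such as the loss of the trained hypothesis on a target example. How much can the adversary add to $\mu=\Ex[f(S)]$? For balanced Boolean functions of uniform blocks, \cite{BGZ16} obtained bias $p/12$ by resetting. Writing $\nu=\Var[f(S)]$, the efficient resetting attack of \cite{MM17} gives $\frac{p\nu}{3+5p}$. The main theorem of Mahloujifar, Diochnos and Mahmoody \cite{MDM18} gives, in polynomial time and up to any inverse polynomial error, bias
\[
\frac{p\nu}{1+p\mu-p}\ \text{ by $p$-tampering,}\qquad\text{and}\qquad \frac{p\nu}{1+p\mu}\ \text{ by $p$-resetting.}
\]
For tampering, Mahloujifar, Mahmoody and Mohammed \cite{MMM19} later reached the attacked mean $\mu^{-p}\Ex[f(S)^{1+p}]$. Their attack resamples a block many times, and it has to: for Boolean $f$ their bound is $\mu^{1-p}$, whereas resetting a single block gives at most $\mu+p\nu<\mu^{1-p}$. To our knowledge, $\frac{p\nu}{1+p\mu}$ has remained the best bound for resetting, and the optimal bias was unknown even for Boolean functions and unbounded attackers.

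\subsection{Our Results}

\paragraph{An optimal attack for every output distribution.}
For a distribution $X$ on $[0,1]$, let $\Opt(X)$ be the largest attacked mean that \emph{unbounded} $p$-resetting adversaries can guarantee against all functions with $f(S)\equiv X$. We show that a single \emph{polynomial-time} black-box attack achieves $\Opt(f(S))-\xi$ on every $f$ (Theorem~\ref{thm:main}). We also give an explicit greedy procedure that computes $\Opt(X)$ and builds functions of $n$ blocks that attain it up to $O(1/n)$. Hence no guarantee stated in terms of the output distribution, whether through moments, tails or anything else, can be better than ours.

\paragraph{The exact bias for given mean and variance.}
Define
\begin{equation}\label{eq:phi}
\phi(z)=\int_0^1\frac{zu^p}{1-z+zu^p}\,du \qquad (0\le z\le 1).
\end{equation}
Among all $X$ with mean $\mu$ and variance $\nu$, the least value of $\Opt(X)$ is the solution $z$ of
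\begin{equation}\label{eq:gamma}
\phi(z)+p\cdot\big(\mu(1-\mu)-\nu\big)\cdot\phi'(z)=\mu
\end{equation}
(Theorem~\ref{thm:mv}). For Boolean functions this is $\phi^{-1}(\mu)$. The bias $z-\mu$ is strictly larger than that of \cite{MDM18} whenever $\nu>0$, and it is within a factor $1+p^2/2$ of $p\nu$. For example, for Boolean functions with $p=\mu=1/2$ the attacked mean rises from $0.600$ to about $0.619$. As $\mu\to1$, the remaining probability of output $0$ falls from about $\frac{1-\mu}{1+p}$ to about $(1-p)(1-\mu)$, which matches the general tampering bound $\mu^{1-p}$ to first order.

In terms of $\mu$ and $\nu$ alone, the gain over \cite{MDM18} is a factor of at most $1+p\mu$, and our upper bound shows that nothing more is available. Our results concern the resetting part of their theorem; we do not study the optimal bias of general $p$-tampering.

\paragraph{Poisoning attacks.}
We obtain targeted resetting attacks that apply to every learner and are optimal among such attacks (Corollary~\ref{cor:targ}). We also obtain stronger attacks on the confidence of PAC learners (Corollary~\ref{cor:pac}).

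\subsubsection{Ideas behind the new attack and our approach}

The attack of \cite{MDM18} scores a prefix by the conditional mean of $f$. We score it by $\Opt$ of the conditional \emph{distribution} of $f$, and reset a block when its score is below average. It is almost immediate that this ideal attack achieves $\Opt(f(S))$. The difficulty is that $\Opt$ is an infimum over functions of arbitrarily many blocks. To run the attack we must be able to compute it, and we must know that it is stable under sampling errors.

\paragraph{The sweep.}
To test whether $\Opt(X)\le z$, we try to build a function that reveals its output slowly. It maintains a level, initially $z$, which drops a little with each block. Each block ends the computation with a small probability, and the outputs above and below the level balance each other. The point is the order in which the outputs are used: above the level we use the \emph{nearest} ones first, and below it the \emph{farthest} ones first. If the outputs above run out first, we have built a good function. If the outputs below run out first, we turn the failed run into a potential function which proves that no function does noticeably better than $z$. This potential is concave, then convex, then concave. Its slopes differ by a factor of at most $\frac{1+p}{1-p}$, which gives the stability that we need.

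\paragraph{Comparison with earlier techniques.}
Estimating scores from random continuations follows \cite{MDM18}. Proving sharp martingale inequalities with a special potential is Burkholder's method \cite{Bur84}. Khorasgani, Maji and Mukherjee \cite{KMM19} used an inductive game between a martingale designer and an adversary to find optimal coin-tossing protocols against \emph{one} restart at a time of the adversary's choice; see \cite{EGMM21} for attacks with larger budgets. Our greedy construction with a dual certificate is in the spirit of the left-curtain coupling of Beiglb\"ock and Juillet \cite{BJ16}, which solves a different optimization problem. The recursion in Lemma~\ref{lem:val} is a nested mean-semideviation in the sense of \cite{RS06}. Our proofs do not rely on results from these works.

\section{Preliminaries}

\paragraph{Notation.}
All distributions have finite support. We write $d\gets D$ for sampling, $X\equiv Y$ for equality in distribution, $d_{\le i}=(d_1,\dots,d_i)$, and $|D|$ for the bit length of a sample. We let $x_+=\max(x,0)$, and $\Phi'_+$ denotes a right derivative. Throughout, $p\in(0,1)$ is a constant (rational, in statements about running time) and
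\[
K=\frac{1+p}{1-p}.
\]
For distributions on $[0,1]$, the Wasserstein distance $W(X,X')$ is the minimum of $\Ex|X-X'|$ over all couplings. It equals $\int_0^1|\Pr[X\le t]-\Pr[X'\le t]|\,dt$. The average of $m$ iid $[0,1]$-valued variables has standard deviation at most $\frac1{2\sqrt m}$. Hence the empirical distribution $\tilde X$ of $m$ samples from $X$ satisfies
\begin{equation}\label{eq:emp}
\Ex[W(\tilde X,X)]\le \frac{1}{2\sqrt m}.
\end{equation}

\begin{definition}[$p$-resetting attacks \cite{BGZ16,MDM18}]
A $p$-resetting attack on $S\equiv D^n$ produces $\widehat S=(\widehat d_1,\dots,\widehat d_n)$ block by block. In step $i$ a block $d_i\gets D$ is drawn. With probability $1-p$ we set $\widehat d_i=d_i$. Otherwise a tampering algorithm sees $\widehat d_{\le i-1}$ and $d_i$ and decides either to \emph{keep}, in which case $\widehat d_i=d_i$, or to \emph{reset}, in which case $\widehat d_i$ is a fresh sample from $D$.
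\end{definition}

\begin{definition}[Value and optimal guarantee]
For $f\colon\Supp(D)^n\to[0,1]$, let $\Val(f)$ be the maximum of $\Ex[f(\widehat S)]$ over all $p$-resetting attacks, efficient or not. For a distribution $X$ on $[0,1]$, let
\[
\Opt(X)=\inf\{\Val(f) : n,D,f\text{ such that }f(D^n)\equiv X\}.
\]
\end{definition}

The effect of one step is described by
\[
\rho(Z)=(1-p)\Ex[Z]+p\Ex\big[\max(Z,\Ex[Z])\big]=\Ex[Z]+p\Ex\big[(Z-\Ex[Z])_+\big].
\]
For constants $c$ we have $\rho(c)=c$ and $\rho(Z+c)=\rho(Z)+c$. The first formula shows that for jointly distributed $Z,Z'$,
\begin{equation}\label{eq:rho}
\rho(Z')\le\rho(Z)+(1+p)\Ex[(Z'-Z)_+].
\end{equation}
In particular, $\rho$ is monotone.

\begin{lemma}\label{lem:val}
Set $V[d_{\le n}]=f(d_{\le n})$ and $V[d_{\le i-1}]=\rho(V[d_{\le i-1},D])$. Then $\Val(f)=V[\emptyset]$.
\end{lemma}
\begin{proof}
By backward induction, $V[d_{\le i}]$ is the best expected output from the prefix $d_{\le i}$. Indeed, with $Z=V[d_{\le i-1},d_i]$, keeping is worth $Z$ and resetting is worth $\Ex[Z]$, and the adversary may take the larger one with probability $p$.
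\end{proof}

It follows that $\Val(f)$ is unchanged if we append blocks that $f$ ignores, or add to a block independent components that $f$ ignores. So we may describe a function using a different distribution for each block, and then take $D$ to be the product of these distributions.

\begin{definition}[Potentials]
A continuous nondecreasing function $\Phi$ on $[0,1]$ is a \emph{potential} if $\Ex[\Phi(Z)]\le\Phi(\rho(Z))$ for every distribution $Z$ on $[0,1]$.
\end{definition}

\begin{lemma}\label{lem:pot}
If $\Phi$ is a potential, then $\Ex[\Phi(X)]\le\Phi(\Opt(X))$ for every $X$.
\end{lemma}
\begin{proof}
Let $f(D^n)\equiv X$. For untampered blocks, $\Ex[\Phi(V[d_{\le i}])]$ is nonincreasing in $i$ by Lemma~\ref{lem:val}. So $\Ex[\Phi(X)]\le\Phi(\Val(f))$. Now take the infimum over $f$.
\end{proof}

\section{Optimal $p$-Resetting Poisoning Attacks}

\subsection{The Statement of Results}

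\begin{theorem}[Optimal biasing attack]\label{thm:main}
For every constant $p\in(0,1)$ the following hold.
\begin{enumerate}
\item Let $S\equiv D^n$, $f\colon\Supp(S)\to[0,1]$ and $\xi\in(0,1)$. There is a $p$-resetting attack with
\[
\Ex[f(\widehat S)]\ge\Opt(f(S))-\xi .
\]
Its tampering algorithm runs in time $\poly(|D|\cdot n/\xi)$, and uses $f$ and the sampler for $D$ only as oracles. It is enough that the oracle for $f$ returns estimates in $[0,1]$ with expected absolute error at most $\xi/(16Kn)$.
\item For every distribution $X$ on $[0,1]$ and every $n$, there are $D$ and $f$ with $f(D^n)\equiv X$ such that every $p$-resetting attack, efficient or not, has
\[
\Ex[f(\widehat S)]\le\Opt(X)+\frac{6K}{pn}.
\]
\item The number $\Sw_N(X)$ of Construction~\ref{con:sweep} satisfies $|\Sw_N(X)-\Opt(X)|\le\frac{5K}{pN}$. Moreover, $|\Opt(X)-\Opt(X')|\le K\cdot W(X,X')$ for all $X,X'$.
\end{enumerate}
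\end{theorem}

\begin{theorem}[Optimal bias for given mean and variance]\label{thm:mv}
Let $\mu\in(0,1)$ and $0\le\nu\le\mu(1-\mu)$. Equation~\eqref{eq:gamma} has a unique solution $\Gamma(\mu,\nu)\in[0,1]$, and
\[
\min\{\Opt(X):\Ex[X]=\mu,\ \Var[X]=\nu\}=\Gamma(\mu,\nu).
\]
In particular, $\Opt(\Ber(\mu))=\phi^{-1}(\mu)$. Furthermore, if $\nu>0$, then
\[
\frac{p\nu}{1+p\mu}<\Gamma(\mu,\nu)-\mu\le p\nu
\qquad\text{and}\qquad
\Gamma(\mu,\nu)-\mu\ge\frac{p\nu}{1+p^2/2}.
\]
\end{theorem}

Theorem~\ref{thm:main} is proved in Sections~\ref{sec:ideal}--\ref{sec:eff}, and Theorem~\ref{thm:mv} in Section~\ref{sec:mv}. We first derive the consequences for learning. Here $D$ is a distribution over labeled examples, $\mathsf L$ is a learner, $\Loss$ takes values in $[0,1]$, and $\Risk_D(h)=\Ex_{(x,y)\gets D}[\Loss(h(x),y)]$. The running times assume that $D$ is efficiently samplable and that $\mathsf L$, its hypotheses and $\Loss$ are efficiently computable.

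\begin{corollary}[Optimal targeted $p$-resetting attacks]\label{cor:targ}
Fix a test example $(x,y)$, and let $X$ be the distribution of $\Ex_{h\gets\mathsf L(\cS)}[\Loss(h(x),y)]$ for $\cS\gets D^n$. There is a $p$-resetting attack, running in time $\poly(|D|\cdot n/\xi)$, after which the expected loss on $(x,y)$ is at least $\Opt(X)-\xi$. For every $X$ and $n$, there are a learning problem and a learner with this $X$ on which no $p$-resetting attack achieves more than $\Opt(X)+\frac{6K}{pn}$.
\end{corollary}
\begin{proof}
Apply Part 1 of Theorem~\ref{thm:main}, estimating the expected loss by repeated runs of $\mathsf L$. For the converse, take $D,f$ from Part 2, give every block the label $0$, and use the absolute loss. Let the learner output the constant hypothesis $f(\cS)$.
\end{proof}

\begin{corollary}[$p$-resetting attacks on PAC learners]\label{cor:pac}
Let $\mathsf L$ be deterministic, and suppose that $\Pr_{\cS\gets D^n}[\Risk_D(\mathsf L(\cS))\ge\eps]=\gamma$. There is a $p$-resetting attack, running in time $\poly(|D|\cdot n/(\eps\xi))$, with
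\[
\Pr[\Risk_D(\mathsf L(\widehat S))\ge0.99\,\eps]\ge\phi^{-1}(\gamma)-\xi .
\]
\end{corollary}
\begin{proof}
Let $f(\cS)$ be $0$ if the risk of $\mathsf L(\cS)$ is at most $0.99\,\eps$, be $1$ if it is at least $\eps$, and be linear in the risk in between. Empirical risks give the estimates of $f$ that Theorem~\ref{thm:main} requires. The function $\phi$ is a potential by \eqref{eq:ode} and Lemma~\ref{lem:convex} below. So $\phi(\Opt(f(S)))\ge\Ex[\phi(f(S))]\ge\gamma$ by Lemma~\ref{lem:pot}. Finally, the probability in the statement is at least $\Ex[f(\widehat S)]$.
\end{proof}

\subsection{New $p$-Resetting Biasing Attack (Ideal Version)}\label{sec:ideal}

We begin in an ideal model where the following score is available as an oracle:
\[
g[d_{\le i}]=\Opt\big(f(d_{\le i},D^{n-i})\big).
\]
Note that $g[\emptyset]=\Opt(f(S))$. Since $\Opt(c)=c$ for constants, also $g[d_{\le n}]=f(d_{\le n})$.

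\begin{construction}[Ideal resetting]\label{con:ideal}
Given $d_{\le i-1}$ and $d_i$, reset if and only if $g[d_{\le i}]<\Ex_{d\gets D}[g[d_{\le i-1},d]]$.
\end{construction}

\begin{lemma}[Mixtures]\label{lem:mix}
Let $X$ be obtained by sampling $t\gets T$ and then sampling from $X_t$. Let $Z$ be the distribution of $\Opt(X_t)$ for $t\gets T$. Then $\Opt(X)\le\rho(Z)$.
\end{lemma}
\begin{proof}
Fix $\eps>0$. For each $t$, choose $f_t$ with output distribution $X_t$ and $\Val(f_t)\le\Opt(X_t)+\eps$. By the remark after Lemma~\ref{lem:val}, we may assume that all $f_t$ use the same blocks. Let $f$ read $t$ from an additional first block and apply $f_t$ to the rest. Its output distribution is $X$, and $\Val(f)\le\rho(Z)+\eps$ by Lemma~\ref{lem:val} and monotonicity.
\end{proof}

Under Construction~\ref{con:ideal}, the expected score after step $i$, given the prefix, is $\rho(g[d_{\le i-1},D])$. By Lemma~\ref{lem:mix},
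\begin{equation}\label{eq:step}
\rho(g[d_{\le i-1},D])\ge g[d_{\le i-1}].
\end{equation}
So the ideal attack achieves $\Ex[f(\widehat S)]\ge\Opt(f(S))$.

\subsection{Computing the Ideal Oracle}\label{sec:sweep}

In this subsection we prove Parts 2 and 3 of Theorem~\ref{thm:main}.

\begin{construction}[The sweep]\label{con:sweep}
The input is a distribution $X$ on $[0,1]$, an integer $N\ge1$ and a multiple $z$ of $\delta=1/N$. Put $\eta=\delta/p$ and $y_j=z-j\delta$. Let $\bar X$ be $X$ rounded up to a multiple of $\delta$. We maintain a measure $\lambda$, initially the distribution of $\bar X$. For $j=1,2,\dots$ run the following round, where $M$ is the total mass of $\lambda$ at the start of the round.
\begin{enumerate}
\item If $\sum_x\lambda(x)(x-y_j)_+\le\eta M$, halt and \emph{accept}.
\item If $\sum_x\lambda(x)(y_j-x)_+\le\eta M$, halt and \emph{reject}.
\item Otherwise remove three pieces from $\lambda$, splitting atoms when needed:
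\begin{enumerate}
\item mass below $y_j$, taken from the smallest point upwards, until the integral of $y_j-x$ over the removed mass is $\eta M$;
\item mass above $y_j$, again taken from the smallest point upwards, until the integral of $x-y_j$ over the removed mass is $\eta M$;
\item all the mass at $y_j$.
\end{enumerate}
\end{enumerate}
We let $\Sw_N(X)$ be the least $z\in\{0,\delta,\dots,1\}$ on which the sweep accepts.
\end{construction}

The sweep accepts $z=1$ in its first round because $\delta\le\eta$, so $\Sw_N(X)$ is defined. Let $k$ be the number of completed rounds. A round can be completed only if $y_j>0$. So $k$ is finite, and $k\le N-1$ when $z\le1$. A completed round always leaves some mass behind.

\paragraph{Notation for a run.}
Let $A_j$ and $B_j$ be the supports of the pieces (a) and (b) of round $j$. We couple $X$ with the run: given $\bar X=x$, the sample is assigned to a round, or declared \emph{leftover}, in proportion to how the mass at $x$ was used. If it is assigned to round $j$, set $J=j$ and $Y=\bar X$. If it is leftover, set $J=k$ and $Y=y_k$. Then $\Pr[J\ge j]$ is the mass $M$ of round $j$ for $1\le j\le k$, and so
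\begin{equation}\label{eq:bal}
\Ex[(Y-y_j)_+\one_{J=j}]=\Ex[(y_j-Y)_+\one_{J=j}]=\eta\Pr[J\ge j].
\end{equation}
At the start of round $j$ the grid points $y_1,\dots,y_{j-1}$ are empty, so all the mass above $y_j$ lies in $[z,1]$. Since mass is always taken from the smallest point upwards,
\begin{equation}\label{eq:order}
A_1\le A_2\le\dots\le A_k<y_k,\qquad z\le B_1\le B_2\le\dots\le B_k,
\end{equation}
where the inequalities hold for all elements of the sets. The halting conditions of round $k+1$, with $y_k=y_{k+1}+\delta$ and $\delta\le\eta$, give
\begin{equation}\label{eq:halt}
\Ex[(\bar X-Y)_+]\le\eta\ \text{ if the run accepts},\qquad \Ex[(Y-\bar X)_+]\le2\eta\ \text{ if it rejects}.
\end{equation}
Finally, for every function $\Psi$, telescoping gives
\begin{equation}\label{eq:tel}
\Psi(z)-\Ex[\Psi(y_J)]=\sum_{j=1}^k\Pr[J\ge j]\cdot\big(\Psi(y_{j-1})-\Psi(y_j)\big).
\end{equation}

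\subsubsection{Accepting Runs Give Robust Functions}

\begin{lemma}\label{lem:accept}
If the sweep accepts, there is a function $f$ of $k+1$ blocks with output distribution $X$ and $\Val(f)\le z+\eta$.
\end{lemma}
\begin{proof}
The blocks are independent. For $j\le k$, block $j$ is generated by sampling $X$ conditioned on not being assigned to a round before $j$. The block says ``stop with output $X$'' if the sample is assigned to round $j$, and says ``continue'' otherwise. Block $k+1$ always stops, with output $X$ conditioned on being leftover. The function returns the output of the first block that stops. Its output distribution is exactly $X$.

Let $w_j$ be the value $V$ of Lemma~\ref{lem:val} after $j$ blocks that say ``continue''. We show by backward induction that $w_j\le y_j+\eta$. By \eqref{eq:rho}, $X\le\bar X$ and the accepting condition,
\[
w_k=\rho(X\mid\text{leftover})\le y_{k+1}+(1+p)\eta=y_k+\eta .
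\]
Suppose that $w_j\le y_j+\eta$. Let $Z$ equal the rounded output if block $j$ stops, and $y_j$ otherwise. By \eqref{eq:bal}, $\Ex[Z]=y_j$ and $\Ex[(Z-y_j)_+]=\eta$. So $\rho(Z)=y_j+p\eta=y_{j-1}$. The value after block $j$ is at most $Z+\eta$, and therefore $w_{j-1}\le y_{j-1}+\eta$.
\end{proof}

\subsubsection{A Local Condition for Potentials}

\begin{definition}[Wedge condition]
Let $\Phi\colon\mathbb R\to\mathbb R$ be continuous and piecewise linear, with finitely many pieces and all slopes in $[1,K]$. It satisfies the \emph{wedge condition} if for every $y$ there are $L,R$ with $R-L\le p\,\Phi'_+(y)$ such that
\[
\Phi(x)\le\Phi(y)+R\cdot(x-y)_+-L\cdot(y-x)_+\qquad\text{for all }x .
\]
Equivalently, the chords of $\Phi$ from $y$ to the left have slope at least $L$, and those from $y$ to the right have slope at most $R$.
\end{definition}

This condition is suited to very small steps. To pass to arbitrary steps we use the sweep itself, through the next claim.

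\begin{claim}\label{clm:onestep}
If the sweep rejects, then $z\le\rho(\bar X)+4\eta$.
\end{claim}
\begin{proof}
By \eqref{eq:rho} and \eqref{eq:halt}, it is enough to show that $z\le\rho(Y)$. If $k=0$ then $Y=z$, so let $k\ge1$. By \eqref{eq:bal}, $\Ex[Y\mid J]=y_J$. By \eqref{eq:tel} and \eqref{eq:bal},
\[
z-\Ex[Y]=\delta\sum_{j=1}^k\Pr[J\ge j]=p\Ex[(Y-y_J)_+].
\]
It remains to prove that $\Ex[(Y-y_J)_+]\le\Ex[(Y-\Ex[Y])_+]$. Let $t_j=\Pr[Y>y_j\mid J=j,\,Y\ne y_j]$. By \eqref{eq:bal},
\[
\frac{t_j}{1-t_j}=\frac{\Ex[y_j-Y\mid J=j,\,Y<y_j]}{\Ex[Y-y_j\mid J=j,\,Y>y_j]} .
\]
By \eqref{eq:order}, the numerator decreases with $j$ and the denominator increases. So $t_j$ decreases with $j$. Let $T$ equal $1$ if $Y>y_J$, equal $0$ if $Y<y_J$, and equal $t_J$ if $Y=y_J$. Then $T\in[0,1]$ and $\Ex[T\mid J]=t_J$. Hence
\[
\Ex[(Y-\Ex[Y])_+]\ge\Ex[T\cdot(Y-\Ex[Y])]=\Ex[(Y-y_J)_+]+\operatorname{Cov}(t_J,y_J).
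\]
The covariance is nonnegative, because $t_J$ and $y_J$ are both decreasing functions of $J$.
\end{proof}

\begin{lemma}\label{lem:wedge}
If $\Phi$ satisfies the wedge condition, then its restriction to $[0,1]$ is a potential.
\end{lemma}
\begin{proof}
Let $\Phi$ have $m$ breakpoints, and let $X$ be any distribution on $[0,1]$. Fix $N$, and let $z$ be the least multiple of $\delta$ that exceeds $\rho(\bar X)+4\eta$. The sweep accepts $z$ by Claim~\ref{clm:onestep}. Applying the wedge condition at each $y_j$, and then \eqref{eq:bal}, we get
\[
\Ex[\Phi(Y)]-\Ex[\Phi(y_J)]\le\sum_{j=1}^k p\,\Phi'_+(y_j)\cdot\eta\Pr[J\ge j]=\sum_{j=1}^k\delta\,\Phi'_+(y_j)\Pr[J\ge j].
\]
We have $\delta\,\Phi'_+(y_j)=\Phi(y_{j-1})-\Phi(y_j)$ for all but at most $m$ indices $j$, and for those the difference is at most $K\delta$. So \eqref{eq:tel} gives $\Ex[\Phi(Y)]\le\Phi(z)+mK\delta$. By \eqref{eq:halt},
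\[
\Ex[\Phi(X)]\le\Ex[\Phi(\bar X)]\le\Phi(z)+mK\delta+K\eta .
\]
As $N\to\infty$ we have $z\to\rho(X)$, and the right-hand side tends to $\Phi(\rho(X))$.
\end{proof}

\subsubsection{Rejecting Runs Give Potentials}

\begin{lemma}\label{lem:dual}
For every run of the sweep there is a function $\Phi$ that satisfies the wedge condition and has $\Ex[\Phi(Y)]\ge\Phi(z)-K\eta$.
\end{lemma}
\begin{proof}
If $k=0$, take $\Phi(x)=x$. Let $k\ge1$. For $1\le j<k$ define
\[
a_j=\max A_j-\eta,\qquad b_j=\max B_j+\eta,\qquad u_j=y_j-a_j,\qquad v_j=b_j-y_{j-1}.
\]
By \eqref{eq:order}, the sequences $a_j$, $b_j$ and $v_j$ are nondecreasing, $u_j$ is nonincreasing, and $u_j,v_j\ge\eta\ge\delta$.

\medskip\noindent\emph{Step 1: the slopes.}
We define numbers $L_j\le s_j\le R_j$ with $R_j-L_j=ps_j$, going backwards from $L_k=s_k=1$ and $R_k=1+p$. When we come to an index $j<k$, we will have the invariant
\begin{equation}\label{eq:inv}
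0\le\frac{s_{j+1}-L_{j+1}}{u_j}\le\frac{R_{j+1}-s_{j+1}}{v_j}.
\end{equation}
It holds for $j=k-1$. Given \eqref{eq:inv}, the numbers
\[
\alpha=\frac{s_{j+1}-L_{j+1}}{u_j},\qquad
\Delta=\frac{R_{j+1}-s_{j+1}-v_j\alpha}{1+v_j/\eta},\qquad
\beta=\alpha+\frac{\Delta}{\eta}
\]
are nonnegative, and they satisfy
\begin{equation}\label{eq:ab}
s_{j+1}-L_{j+1}=u_j\alpha,\qquad R_{j+1}-s_{j+1}=\Delta+v_j\beta .
\end{equation}
We set
\[
L_j=L_{j+1}+\delta\alpha,\qquad s_j=s_{j+1}+\Delta,\qquad R_j=R_{j+1}+\delta\beta .
\]
Then $R_j-L_j=ps_{j+1}+\delta\Delta/\eta=ps_j$. By \eqref{eq:ab}, $s_j-L_j=(u_j-\delta)\alpha+\Delta$ and $R_j-s_j=(v_j+\delta)\beta$. Since $u_j\ge\eta\ge\delta$,
\[
0\le\frac{s_j-L_j}{u_j}\le\alpha+\frac\Delta\eta=\beta\le\frac{R_j-s_j}{v_j}.
\]
This shows that $L_j\le s_j\le R_j$. If $j>1$ it also gives \eqref{eq:inv} for $j-1$, because $u_{j-1}\ge u_j$ and $v_{j-1}\le v_j$. All three sequences $L_j,s_j,R_j$ are nonincreasing in $j$.

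\medskip\noindent\emph{Step 2: the function.}
Let $\Phi(y_k)=0$, and let $\Phi$ have slope $s_j$ on $[y_j,y_{j-1}]$. Then $\Phi$ is convex on $[y_k,z]$. Consider the lines
\[
\ell_j(x)=\Phi(y_j)+L_j(x-y_j),\qquad r_j(x)=\Phi(y_{j-1})+R_j(x-y_{j-1}).
\]
For $j<k$, the equations \eqref{eq:ab} give
\begin{align*}
\ell_j(a_j)-\ell_{j+1}(a_j)&=\delta\,(s_{j+1}-L_{j+1}-u_j\alpha)=0,\\
r_j(b_j)-r_{j+1}(b_j)&=\delta\,(s_j+v_j\beta-R_{j+1})=0 .
\end{align*}
Put $a_0=-\infty$, $a_k=y_k$, $b_0=z$ and $b_k=\infty$. Extend $\Phi$ by $\ell_j$ on $[a_{j-1},a_j]$ and by $r_j$ on $[b_{j-1},b_j]$. The result is continuous. Since the slopes $L_j$ and $R_j$ are nonincreasing in $j$, the function $\Phi$ is concave and equal to $\min_j\ell_j$ on $(-\infty,y_k]$, and it is concave and equal to $\min_jr_j$ on $[z,\infty)$.

\medskip\noindent\emph{Step 3: the wedge condition.}
We have $\Phi\le\ell_j$ on $(-\infty,y_k]$ and equality at $y_j$. By convexity on $[y_k,y_j]$, it follows that $\Phi\le\ell_j$ on $(-\infty,y_j]$. In the same way, $\Phi\le r_j$ on $[y_{j-1},\infty)$. As $L_j\le s_j\le R_j$, we conclude:
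\begin{quote}
$(*)$\quad For $y\in[y_j,y_{j-1}]$, chords from $y$ to the left have slope at least $L_j$, and chords from $y$ to the right have slope at most $R_j$.
\end{quote}
Applying $(*)$ at both ends of the chord over $[y_k,z]$ shows that $L_1\le R_k=1+p$. Also
\[
(1-p)R_1\le R_1-ps_1=L_1 .
\]
Hence $R_1\le K$, and all slopes of $\Phi$ lie in $[L_k,R_1]\subseteq[1,K]$. Now fix $y$ and let $s=\Phi'_+(y)$.
\begin{itemize}
\item If $y\in[y_j,y_{j-1})$, then $s=s_j$, and by $(*)$ we may take $(L,R)=(L_j,R_j)$.
\item If $y<y_k$, take $(L,R)=(s,(1+p)s)$. By concavity, the slopes to the left of $y$ are at least $s$ and those on $[y,y_k]$ are at most $s$. By $(*)$, chords from $y_k$ to the right have slope at most $1+p\le(1+p)s$.
\item If $y\ge z$, take $(L,R)=((1-p)s,s)$. By concavity, the slopes to the right of $y$ are at most $s$ and those on $[z,y]$ are at least $s$. By $(*)$, chords from $z$ to the left have slope at least $L_1\ge(1-p)R_1\ge(1-p)s$.
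\end{itemize}

\noindent\emph{Step 4: the expectation.}
If $x\in A_j$, then $x-\eta\in[a_{j-1},a_j]$, so
\[
\Phi(x)\ge\ell_j(x-\eta)\ge\Phi(y_j)-L_j(y_j-x)-K\eta .
\]
If $x\in B_j$, then $x+\eta\in[b_{j-1},b_j]$. Since $x+\eta-y_{j-1}\ge x-y_j$,
\[
\Phi(x)\ge r_j(x+\eta)-K\eta\ge\Phi(y_j)+R_j(x-y_j)-K\eta .
\]
When $J=j$, the variable $Y$ lies in $A_j\cup B_j\cup\{y_j\}$. So \eqref{eq:bal} gives
\[
\Ex[\Phi(Y)]\ge\Ex[\Phi(y_J)]+\sum_{j=1}^k(R_j-L_j)\,\eta\Pr[J\ge j]-K\eta .
\]
We have $(R_j-L_j)\eta=\delta s_j=\Phi(y_{j-1})-\Phi(y_j)$. By \eqref{eq:tel}, the right-hand side is $\Phi(z)-K\eta$.
\end{proof}

\begin{corollary}\label{cor:reject}
If the sweep rejects $(X,N,z)$, then every distribution $X'$ on $[0,1]$ satisfies
\[
\Opt(X')\ge z-4K\eta-K\cdot W(X,X').
\]
\end{corollary}
\begin{proof}
Take $\Phi$ from Lemma~\ref{lem:dual}. It is increasing and $K$-Lipschitz. By \eqref{eq:halt}, $\Ex[\Phi(\bar X)]\ge\Phi(z)-3K\eta$. Rounding moves each point by at most $\delta\le\eta$. By Lemmas~\ref{lem:wedge} and~\ref{lem:pot},
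\[
\Phi(\Opt(X'))\ge\Ex[\Phi(X')]\ge\Phi(z)-4K\eta-K\cdot W(X,X').
\]
The corollary follows because all slopes of $\Phi$ are at least $1$.
\end{proof}

\paragraph{Putting things together.}
Let $z=\Sw_N(X)$. Lemma~\ref{lem:accept} gives a function $f$ of at most $N$ blocks, with output distribution $X$, such that
\[
\Opt(X)\le\Val(f)\le z+\eta .
\]
Either $z=0$, or the sweep rejects $z-\delta$ and Corollary~\ref{cor:reject} applies. In both cases, for all $X'$,
\[
\Opt(X')\ge z-5K\eta-K\cdot W(X,X').
\]
Taking $X'=X$ gives $|z-\Opt(X)|\le5K\eta$ and $\Val(f)\le\Opt(X)+6K\eta$. Since $\eta=1/(pN)$, this proves the first claim of Part 3 and, with $N=n$, Part 2. For general $X'$ we get $\Opt(X')\ge\Opt(X)-6K\eta-K\cdot W(X,X')$. Letting $N\to\infty$ and exchanging $X$ and $X'$ completes Part 3.

\subsection{Approximating the Ideal Attack in Polynomial Time}\label{sec:eff}

We now prove Part 1 of Theorem~\ref{thm:main}.

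\begin{construction}[Polynomial-time resetting]\label{con:eff}
Let $N=\lceil15Kn/\xi\rceil$. To obtain an estimate $\tilde g[d_{\le i}]$, query $f$ on $N^2$ independent random continuations of $d_{\le i}$, and return $\Sw_N$ of the empirical distribution of the answers. Given $d_{\le i-1}$ and $d_i$, the tampering algorithm works as follows.
\begin{enumerate}
\item Compute $\tilde Z=\tilde g[d_{\le i}]$.
\item Compute the average $\tilde t$ of $\tilde g[d_{\le i-1},d]$ over $N^2$ independent samples $d\gets D$.
\item Reset if and only if $\tilde Z<\tilde t$.
\end{enumerate}
\end{construction}

\begin{claim}\label{clm:eff}
For every prefix $\widehat d_{\le i-1}$, we have $\Ex\big[g[\widehat d_{\le i}]\mid\widehat d_{\le i-1}\big]\ge g[\widehat d_{\le i-1}]-15K/N$.
\end{claim}
\begin{proof}
The oracle for $f$ has expected error at most $\xi/(16Kn)\le1/N$. By Part 3 and \eqref{eq:emp}, for every prefix,
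\[
\Ex|\tilde g-g|\le\frac{5K}{pN}+K\Big(\frac1{2N}+\frac1N\Big)\le\frac{7K}{pN}.
\]
Let $Z=g[\widehat d_{\le i-1},d_i]$ and $t=\Ex[Z]$. Then $\Ex|\tilde Z-Z|\le\frac{7K}{pN}$ and $\Ex|\tilde t-t|\le\frac{7K}{pN}+\frac1{2N}$. Given $d_i$ and the estimates, the expected new score is $Z$ if we keep and $t$ if we reset. If we choose the smaller of the two, then $|Z-t|\le|\tilde Z-Z|+|\tilde t-t|$. So our choice is always worth at least $\max(Z,t)-|\tilde Z-Z|-|\tilde t-t|$. The expected new score is therefore at least
\[
\rho(Z)-p\Big(\frac{14K}{pN}+\frac1{2N}\Big)\ge\rho(Z)-\frac{15K}N,
\]
and \eqref{eq:step} finishes the proof.
\end{proof}

\paragraph{Putting things together.}
Summing Claim~\ref{clm:eff} over the $n$ steps gives $\Ex[f(\widehat S)]\ge\Opt(f(S))-\xi$. Each decision uses $O(N^4)$ random continuations and $O(N^3)$ sweeps of at most $N$ rounds. The sweeps can be run in exact rational arithmetic. Indeed, after dividing its equations by $\delta$, a round divides only by $p$ and by two positive integers at most $N$, one for each split atom. So the common denominator of the masses grows by $O(\log N)$ bits per round. The total time is $\poly(|D|\cdot n/\xi)$, and Theorem~\ref{thm:main} is proved.

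\section{The Optimal Bias for Given Mean and Variance}\label{sec:mv}

In this section we prove Theorem~\ref{thm:mv}. Let $G(z,u)$ be the integrand in \eqref{eq:phi}. We have $\phi(0)=0$, $\phi(1)=1$ and
\[
\phi'(z)=\int_0^1\frac{u^p}{(1-z+zu^p)^2}\,du .
\]
Here the integrand increases with $z$ and is at most $u^{-p}$. So $\phi'$ is continuous on $[0,1]$ and increases from $\frac1{1+p}$ to $\frac1{1-p}$. Direct differentiation gives $pz(1-z)\,\partial_zG=u\,\partial_uG$. Integrating by parts over $u$, and using $G(z,1)=z$, we obtain
\begin{equation}\label{eq:ode}
p\,z(1-z)\,\phi'(z)=z-\phi(z).
\end{equation}

Put $\tau=\mu(1-\mu)-\nu$. A distribution $X$ with mean $\mu$ has variance $\nu$ exactly when $\Ex[X(1-X)]=\tau$. The function $\phi+p\tau\phi'$ is continuous and strictly increasing. Its value at $\mu$ is $\mu-p\nu\phi'(\mu)\le\mu$ by \eqref{eq:ode}, and its value at $1$ is at least $1$. So \eqref{eq:gamma} has a unique solution $z=\Gamma(\mu,\nu)$, and $z\in[\mu,1)$. We fix this $z$ for the rest of the section. By \eqref{eq:ode},
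\begin{equation}\label{eq:bias}
z-\mu=p\,\phi'(z)\cdot\big(z(1-z)-\tau\big).
\end{equation}
In particular, $\tau\le z(1-z)$.

\subsection{The Lower Bound}

\begin{lemma}\label{lem:convex}
Let $\Phi$ be continuous, convex and nondecreasing on $[0,1]$, with $\Phi(0)=0$ and $\Phi(1)=1$. If $p\,x(1-x)\,\Phi'_+(x)\ge x-\Phi(x)$ for all $x\in(0,1)$, then $\Phi$ is a potential.
\end{lemma}
\begin{proof}
Let $m=\Ex[Z]$ and $e=\Ex[(Z-m)_+]=\Ex[(m-Z)_+]$. If $m\in\{0,1\}$, then $Z$ is constant. Otherwise we bound $\Phi$ by its chords over $[0,m]$ and $[m,1]$, and get
\begin{align*}
\Ex[\Phi(Z)]&\le\Phi(m)+e\Big(\frac{1-\Phi(m)}{1-m}-\frac{\Phi(m)}m\Big)=\Phi(m)+e\cdot\frac{m-\Phi(m)}{m(1-m)}\\
&\le\Phi(m)+pe\,\Phi'_+(m)\le\Phi(m+pe)=\Phi(\rho(Z)).\qedhere
\end{align*}
\end{proof}

\begin{claim}\label{clm:lower}
If $X$ has mean $\mu$ and variance $\nu$, then $\Opt(X)\ge z$.
\end{claim}
\begin{proof}
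Let $c=p\phi'(z)$, $q(x)=x-c\,x(1-x)$ and $\Phi=\max(\phi,q)$. By \eqref{eq:ode}, $\phi(x)=x-p\phi'(x)\,x(1-x)$. Since $\phi'$ is increasing, $\Phi=\phi$ on $[0,z]$ and $\Phi=q$ on $[z,1]$. The function $\Phi$ is convex with $\Phi'_+(0)>0$, so it is strictly increasing.

For $x<z$, the condition of Lemma~\ref{lem:convex} is \eqref{eq:ode}. For $x\ge z$, convexity gives $p\,\Phi'_+(x)\ge p\,\phi'(z)=c$, while $x-\Phi(x)=c\,x(1-x)$. So $\Phi$ is a potential. By Lemma~\ref{lem:pot} and \eqref{eq:gamma},
\[
\Phi(\Opt(X))\ge\Ex[q(X)]=\mu-c\tau=\phi(z)=\Phi(z).\qedhere
\]
\end{proof}

\subsection{A Matching Distribution}

\begin{claim}\label{clm:ber}
$\Opt(\Ber(\phi(z)))\le z$.
\end{claim}
\begin{proof}
Take points $0<x_0<x_1<\dots<x_r=z$ with a common spacing $\gamma$, small enough that all the numbers $\eps_i=\gamma/(p\,x_i(1-x_i))$ are at most $1$. Let $m_0=0$ and $m_{i+1}=(1-\eps_i)m_i+\eps_ix_i$. Then $\Ber(m_{i+1})$ is the mixture of $\Ber(m_i)$, the constant $1$ and the constant $0$, with weights $1-\eps_i$, $\eps_ix_i$ and $\eps_i(1-x_i)$. If $\Opt(\Ber(m_i))\le x_i$, then Lemma~\ref{lem:mix} and the monotonicity of $\rho$ give
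\[
\Opt(\Ber(m_{i+1}))\le x_i+p\,\eps_i\,x_i(1-x_i)=x_{i+1}.
\]
By induction, $\Opt(\Ber(m_r))\le z$.

Let $e_i=\phi(x_i)-m_i$. By \eqref{eq:ode},
\[
e_{i+1}-(1-\eps_i)e_i=\phi(x_{i+1})-\phi(x_i)-\gamma\phi'(x_i).
\]
By convexity, this lies between $0$ and $\gamma(\phi'(x_{i+1})-\phi'(x_i))$. Hence $0\le e_r\le\phi(x_0)+\gamma/(1-p)$. Letting $\gamma\to0$ and then $x_0\to0$ gives $m_r\to\phi(z)$. The claim follows from the continuity of $\Opt$ in Part 3 of Theorem~\ref{thm:main}.
\end{proof}

Let $\theta=\tau/(z(1-z))\in[0,1]$. Let $X^*$ be the constant $z$ with probability $\theta$, and $\Ber(\phi(z))$ otherwise. Then $\Ex[X^*(1-X^*)]=\tau$, and by \eqref{eq:ode} and \eqref{eq:gamma},
\[
\Ex[X^*]=\phi(z)+\theta\,(z-\phi(z))=\phi(z)+p\tau\phi'(z)=\mu .
\]
So $X^*$ has mean $\mu$ and variance $\nu$. By Claim~\ref{clm:ber} and Lemma~\ref{lem:mix}, $\Opt(X^*)\le z$. Together with Claim~\ref{clm:lower}, this shows that the minimum in Theorem~\ref{thm:mv} is $z$. When $\tau=0$ the only admissible distribution is $\Ber(\mu)$, and $z=\phi^{-1}(\mu)$.

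\subsection{Explicit Estimates}

\begin{lemma}\label{lem:est}
For $x\in(0,1)$ we have $1/\phi'(x)<1+p(1-x)$ and $1/\phi'(x)\le1+p(1-2x)+p^2/2$.
\end{lemma}
\begin{proof}
The map $w\mapsto xw/(1-x+xw)$ is strictly concave, and $\int_0^1u^p\,du=\frac1{1+p}$. By Jensen's inequality, $\phi(x)<x/(1+p(1-x))$. Substituting this in \eqref{eq:ode} gives the first bound.

For the second, let $H(x)=1+p(1-2x)+p^2/2$ and $\psi(x)=x-p\,x(1-x)/H(x)$. We have $H(x)-4x(1-x)=(1-2x+p/2)^2+p^2/4>0$. Therefore
\[
H(x)\,\psi'(x)=1+\frac{p^2}2-\frac{2p^2x(1-x)}{H(x)}\ge1,
\]
which means that $p\,x(1-x)\,\psi'(x)\ge x-\psi(x)$. Subtracting \eqref{eq:ode} shows that $\big(\frac x{1-x}\big)^{1/p}(\psi(x)-\phi(x))$ is nondecreasing. It tends to $0$ as $x\to0$, so $\psi\ge\phi$. By \eqref{eq:ode}, this is the same as $\phi'\ge1/H$.
\end{proof}

\paragraph{Putting things together.}
Let $\nu>0$ and $b=z-\mu\ge0$. Since $z(1-z)-\tau=\nu+b(1-z-\mu)$, equation \eqref{eq:bias} becomes
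\[
p\nu=b\cdot\Big(\frac1{\phi'(z)}-p(1-z-\mu)\Big).
\]
In particular, $b>0$. The first bound of Lemma~\ref{lem:est} gives $p\nu<b(1+p\mu)$. The second gives $p\nu\le b(1+p^2/2-pb)\le b(1+p^2/2)$.

Finally, let $X$ be $\Ber(\mu)$ with probability $\nu/(\mu(1-\mu))$, and the constant $\mu$ otherwise. It has mean $\mu$ and variance $\nu$. The function that reads $X$ from a single block has value $\rho(X)=\mu+p\nu$. So $b\le p\nu$, and Theorem~\ref{thm:mv} is proved.

\section{Open Questions}

\paragraph{Several resets per block.}
If the adversary may reset a block up to $r$ times on her turn, the analogue of the ideal attack of Section~\ref{sec:ideal} still works. Our computation of $\Opt$, however, relies on the form of $\rho$ for $r=1$. What is the optimal bias for $r\ge2$?

\paragraph{Small blocks.}
The functions of Lemma~\ref{lem:accept} use block distributions that are tailored to $X$ and $n$. How much more bias can be guaranteed when $D$ is a fixed distribution with small support, such as a uniform bit?

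\paragraph{Bias in either direction.}
Our matching functions resist an adversary who wants to increase the output. A randomness beacon has to resist both directions. Theorem~\ref{thm:mv} shows that every balanced Boolean function can be biased by at least $\phi^{-1}(1/2)-1/2\ge p/(4+2p^2)$, while reading a single block limits the bias to $p/4$ in both directions. What is the exact two-sided optimum?

\begin{thebibliography}{EGMM21}

\bibitem[ACM$^+$14]{ACM14}
P.~Austrin, K.-M.~Chung, M.~Mahmoody, R.~Pass, and K.~Seth.
On the impossibility of cryptography with tamperable randomness. In \emph{CRYPTO}, 2014.

\bibitem[BGZ16]{BGZ16}
I.~Bentov, A.~Gabizon, and D.~Zuckerman. Bitcoin beacon. arXiv:1605.04559, 2016.

\bibitem[BJ16]{BJ16}
M.~Beiglb\"ock and N.~Juillet. On a problem of optimal transport under marginal martingale constraints. \emph{Annals of Probability}, 44(1), 2016.

\bibitem[Bur84]{Bur84}
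D.~L.~Burkholder. Boundary value problems and sharp inequalities for martingale transforms. \emph{Annals of Probability}, 12(3), 1984.

\bibitem[EGMM21]{EGMM21}
O.~Etesami, J.~Gao, S.~Mahloujifar, and M.~Mahmoody. Polynomial-time targeted attacks on coin tossing for any number of corruptions. In \emph{TCC}, 2021.

\bibitem[KL93]{KL93}
M.~Kearns and M.~Li. Learning in the presence of malicious errors. \emph{SIAM Journal on Computing}, 22(4), 1993.

\bibitem[KMM19]{KMM19}
H.~Amini Khorasgani, H.~K.~Maji, and T.~Mukherjee. Estimating gaps in martingales and applications to coin-tossing: Constructions and hardness. In \emph{TCC}, 2019. arXiv:1907.01694.

\bibitem[MDM18]{MDM18}
S.~Mahloujifar, D.~I.~Diochnos, and M.~Mahmoody. Learning under $p$-tampering attacks. In \emph{ALT}, PMLR 83:572--596, 2018. arXiv:1711.03707.

\bibitem[MM17]{MM17}
S.~Mahloujifar and M.~Mahmoody. Blockwise $p$-tampering attacks on cryptographic primitives, extractors, and learners. In \emph{TCC}, 2017. Full version: Cryptology ePrint Archive, Report 2017/950.

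\bibitem[MMM19]{MMM19}
S.~Mahloujifar, M.~Mahmoody, and A.~Mohammed. Universal multi-party poisoning attacks. In \emph{ICML}, 2019. arXiv:1809.03474.

\bibitem[RS06]{RS06}
A.~Ruszczy\'nski and A.~Shapiro. Conditional risk mappings. \emph{Mathematics of Operations Research}, 31(3), 2006.

\bibitem[Val85]{Val85}
L.~G.~Valiant. Learning disjunctions of conjunctions. In \emph{IJCAI}, 1985.

\end{thebibliography}

\end{document}
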